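\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\nul}{null}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\be}{\mathbf{e}}

\title{Linear Delta-Matroid Parity under Restricted Oracles:\\ A Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the weighted parity problem, the ground set of a delta-matroid is partitioned into $n$ weighted pairs, and we seek a heaviest feasible union of pairs. For linear delta-matroids, this contains weighted matching and weighted linear matroid parity. We study the problem when the representing matrix is hidden. The algorithm receives one solution to start from, and an oracle that tests the feasibility of those sets that split at most $k$ pairs.

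We show that the threshold for quasi-polynomial solvability is $k=\Theta(\log n)$. We give a deterministic algorithm with running time $n^{O(\log n+n/2^{k/6})}$, valid for arbitrary weights and over every field. Conversely, every randomized algorithm needs at least $2^{n/2^{k/2+1}-1}-1$ queries. Our algorithm also finds a maximum-weight matching of a linear $2$-polymatroid in $n^{O(\log n)}$ time from a nullity oracle truncated at $O(\log n)$. In contrast, if the oracle only recognizes matchings, then exponentially many queries are needed already for unweighted graphic matroid parity.

\bigskip
\noindent\textbf{Keywords:} Delta-matroid parity, Polymatroid matching, Restricted oracle, Query complexity, Pfaffian
\end{abstract}

\section{Introduction}

Matroid parity, or equivalently polymatroid matching, unifies matroid intersection and matching in general graphs. It takes exponentially many oracle calls for general matroids \cite{JK,Lov81}, but Lov\'asz \cite{Lov80,Lov81} solved it for matroids given by a matrix. Gabow and Stallmann \cite{GS} found an augmenting path algorithm, and Iwata and Kobayashi \cite{IK} solved the weighted case three decades later. Linear delta-matroids form a still broader setting. Here Geelen, Iwata, and Murota \cite{GIM} solved the unweighted problem, and Koana and Wahlstr\"om \cite{KW} gave a randomized pseudo-polynomial algorithm for the weighted one. All these algorithms compute with the entries of the matrix.

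B\'erczi, Kir\'aly, Yamaguchi, and Yokoi \cite{BKYY} asked how little information suffices for matroid intersection. Motivated by polymatroid matching, they solved the weighted problem using only the sum of the two rank functions. The minimum rank oracle was subsequently treated by B\'ar\'asz et al.\ \cite{BBKOYY} and by Oki \cite{Oki}. The rank sum algorithm of \cite{BKYY} is local in a strong sense: it needs ranks only for sets that become common independent after removing one element. This suggests two questions on the non-bipartite side of the theory. Can weighted parity problems be solved when a linear representation exists but is hidden? If so, how far from the solutions must an algorithm look?

To make this precise, let $\bD$ be a linear delta-matroid on a set $V$ (see Section~\ref{sec:pre}), and let $L$ be a partition of $V$ into $n\ge2$ pairs, called \textbf{lines}. A set of lines is a \textbf{solution} if its union is feasible. Given $w\colon L\to\mathbb{R}$, the \textbf{weighted parity problem} asks for a solution of maximum weight. The \textbf{defect} of $Y\subseteq V$ is the number of lines having exactly one element in $Y$. The \textbf{$k$-defect oracle} accepts only sets of defect at most $k$, and tells whether they are feasible. Thus the $0$-defect oracle recognizes solutions, while the $n$-defect oracle is the usual membership oracle.

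\paragraph{Our results}
We determine, up to a constant factor, the defect that is needed for a quasi-polynomial algorithm. Running times count oracle calls and arithmetic operations on weights as single steps, and logarithms are binary.

\begin{theorem}\label{thm:upper}
For every $k\ge0$, the weighted parity problem for a linear delta-matroid can be solved deterministically in $n^{O(\log n+n/2^{k/6})}$ time, given one solution and the $k$-defect oracle. The implied constant is absolute, and neither a representation nor its field has to be known.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $k\ge0$ and $n\ge2$, every randomized algorithm that solves the problem of Theorem~\ref{thm:upper} with probability at least $1/2$ makes at least $2^{n/2^{k/2+1}-1}-1$ queries in the worst case. This holds even for weights in $\{0,1\}$ and delta-matroids representable over $\mathbb{Q}$.
\end{theorem}

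Hence $n^{O(\log n)}$ time suffices when $k\ge6\log n$, whereas $2^{\Omega(n^{\varepsilon/2})}$ queries are needed when $k\le(2-\varepsilon)\log n$ for a fixed $\varepsilon>0$. In particular, no subexponential algorithm can keep its queries within a constant defect.

The first theorem has the following consequences for more familiar oracles. A \textbf{linear $2$-polymatroid} is a family of subspaces of dimension at most two. For a subfamily $J$, let $\rho(J)$ be the dimension of its sum and let $\nul(J)=2|J|-\rho(J)$. We call $J$ a \textbf{matching} if $\nul(J)=0$.

\begin{corollary}\label{cor:main}
The following problems can be solved deterministically in $n^{O(\log n)}$ time.
\begin{enumerate}
\item[\rm(a)] The weighted parity problem for a linear delta-matroid, including the decision whether a solution exists, given any feasible set and the membership oracle.
\item[\rm(b)] Finding a maximum-weight matching of a linear $2$-polymatroid with $n$ members, given an oracle for $J\mapsto\min\{\nul(J),\,6\lceil\log n\rceil+1\}$.
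\end{enumerate}
\end{corollary}

For matroid intersection, $\rho$ is the rank sum function, and recognizing matchings is exactly what the common independence oracle of \cite{BKYY} does. Our last result shows that this weaker oracle cannot replace the one in Corollary~\ref{cor:main}(b).

\begin{theorem}\label{thm:matching}
Suppose that the oracle only tells whether a given set is a matching. Then finding a maximum-cardinality matching with probability at least $1/2$ requires $2^{\Omega(n)}$ queries, even for graphic matroid parity.
\end{theorem}

Two limitations should be noted. Our algorithm is quasi-polynomial, not polynomial. Also, Theorem~\ref{thm:lower} concerns delta-matroids, and we do not claim a logarithmic lower bound for matroids.

The algorithm is a Bellman--Ford type search that stores the best known set for each pattern of unpaired elements. In this respect it follows \cite{BKYY}. The matrix appears only in the analysis, where we transform it until its support graph has a very rigid blossom structure. The idea of making a support graph tight by matrix transformations is Murota's combinatorial relaxation \cite{Mur}, and our auxiliary vertices are relatives of the transforms of \cite{GS} and the buds and tips of \cite{IK}. For graphs, reading blossoms from the weights of near-perfect matchings appears in the work of Cygan, Gabow, and Sankowski \cite{CGS}. We then traverse the blossoms along a heavy path decomposition \cite{ST}, keeping only logarithmically many elements unpaired.

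\paragraph{Organization}
Section~\ref{sec:pre} collects definitions and facts on Pfaffians. Section~\ref{sec:red} derives Corollary~\ref{cor:main} from Theorem~\ref{thm:upper}, which is proved in Section~\ref{sec:alg}. Section~\ref{sec:low} proves the two lower bounds, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

A matrix is \textbf{alternating} if it is skew-symmetric with zero diagonal. For such a matrix $Q$, we write $Q-Y$ for the matrix obtained by deleting the rows and columns indexed by $Y$. Unit vectors are denoted by $\be_x$, and $a\wedge b=ab^\top-ba^\top$.

We use the following standard facts on Pfaffians (see \cite{Mur}). The Pfaffian $\Pf Q$ is a signed sum, over the perfect matchings of the support graph, of the products of the corresponding entries. It satisfies $\det Q=(\Pf Q)^2$, and it is unchanged when a multiple of one row and column is added to another row and column. If $Q$ has odd order, then the \textbf{Pfaffian vector} $(\pm\Pf(Q-x))_x$, with alternating signs, lies in the kernel of $Q$. If this vector is nonzero, then it spans the kernel.

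\begin{definition}
A \textbf{linear delta-matroid} $\bD$ on $V$ is a nonempty family of \textbf{feasible} subsets of $V$ of the following form. There is an alternating matrix $Q$ over a field $\KK$, indexed by a finite set $X\supseteq V$, such that $Y\subseteq V$ is feasible if and only if $Q-Y$ is nonsingular. We say that $Q$ \textbf{represents} $\bD$. The elements of $V$ are \textbf{visible}, and those of $X\setminus V$ are \textbf{hidden}.
\end{definition}

Up to complementation, this is the contraction representation of \cite{KW}, and it defines the usual class of linear delta-matroids. All feasible sets have the parity of $|X|$. The class is closed under direct sums over a common field. It is closed under restriction to a subset of $V$ containing a feasible set, since we may declare the other elements hidden. It is also closed under \textbf{twisting} by $Z\subseteq V$, which replaces each feasible $Y$ by $Y\triangle Z$. Indeed, to twist by $v$, make $v$ hidden and add a new visible copy of $v$ adjacent only to the old one.

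For $J\subseteq L$, let $V(J)$ be the union of its lines and $\chi_J\in\ZZ^L$ its incidence vector. We order $\ZZ^L$ first by the inner product with $w$, and then lexicographically. This is a total order compatible with addition, and \emph{all inequalities between vectors refer to this order}. The \textbf{best} member of a family of subsets of $L$ is the one with the largest incidence vector.

We associate an indeterminate $\tau_\ell$ with each line $\ell$. The \textbf{degree} $\deg f\in\ZZ^L$ of a nonzero polynomial $f$ is its largest exponent vector, and $\deg0=-\infty$. The degree is additive on products, so it extends to rational functions. A polynomial is \textbf{monic} if its leading coefficient is $1$.

\section{Reductions to the Defect Oracle}\label{sec:red}

Both parts of Corollary~\ref{cor:main} follow by simulating the oracle of Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
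(a) Let $F$ be the given feasible set, and let $\{u_i,v_i\}$ $(i=1,\dots,r)$ be the lines that it splits, with $u_i\in F$. If $r$ is odd, then all feasible sets are odd and there is no solution. Otherwise, introduce new elements $u_i',v_i',a_i,b_i$. The even subsets of any set form a linear delta-matroid over every field, because the alternating matrices of even order with ones above the diagonal have Pfaffian $1$. Take the direct sum of $\bD$ with such delta-matroids on each $\{u_i',v_i',a_i\}$ and on $\{b_1,\dots,b_r\}$.

Replace $\{u_i,v_i\}$ by the lines $\{u_i,u_i'\}$, $\{v_i,v_i'\}$, and $\{a_i,b_i\}$, of weights $w(\{u_i,v_i\})$, $0$, and $-1-2\sum_\ell|w(\ell)|$, respectively. Adding all $u_i',a_i,b_i$ to $F$ gives a solution of the new instance. Its solutions that avoid every $\{a_i,b_i\}$ correspond to the original solutions, with the same weights, and they are heavier than all others. Now apply Theorem~\ref{thm:upper} with no restriction on the defect.

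(b) Over a suitable extension field, choose two generic vectors in each subspace and let them form a line. Let $A$ be the matrix with these columns, and let $\Omega$ be a generic alternating matrix. A principal submatrix of $A^\top\Omega A$ is nonsingular exactly when the corresponding columns of $A$ are independent and even in number. So the independent sets of even size form a linear delta-matroid. Its solutions are the matchings, and $\emptyset$ is one of them.

Let $k=6\lceil\log n\rceil$. A set of defect at most $k$ consists of some $V(J)$ and one element from each line of a set $Z_0\subseteq L\setminus J$ with $|Z_0|\le k$. By Rado's theorem \cite{Rado}, generic vectors from given subspaces are independent if and only if any $j$ of these subspaces span dimension at least $j$. Applying this modulo the span of $J$, we see that our set is independent if and only if $\nul(J\cup Z)\le|Z|$ for every $Z\subseteq Z_0$. Thus $2^k=O(n^6)$ calls simulate the $k$-defect oracle.
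\end{proof}

\section{Weighted Parity under the Defect Oracle}\label{sec:alg}

We will insert the lines one at a time. The task that arises at each insertion is described first, and the complete algorithm is given in Section~\ref{sec:full}.

\subsection{Searching with Few Holes}

Let $\bD$ be a linear delta-matroid on $V$. For $H\subseteq V$ and $J\subseteq L$, the pair $(H,J)$ is \textbf{admissible} if $H\cap V(J)=\emptyset$ and $H\cup V(J)$ is feasible. The elements of $H$ are its \textbf{holes}. Let $J_H$ be the best $J$ for which $(H,J)$ is admissible, if there is one. Given a line $\{s,t\}$ and the set $J_{\{s\}}$, we want to find $J_{\{t\}}$. Algorithm~\ref{alg:search} does this using two integer parameters $d\ge0$ and $m\ge1$ with $2^dm\ge|V|$.

\begin{algorithm}[ht]
\caption{\textsc{HoleSearch}$[\bD,w,s,t,J_{\{s\}},d,m]$}\label{alg:search}
\KwIn{Oracle access to $\bD$, weights $w$, a line $\{s,t\}$, the set $J_{\{s\}}$, and $d,m$.}
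\KwOut{The set $J_{\{t\}}$, or a message that it does not exist.}
Let $\mathcal{H}=\{H\subseteq V: |H|\le6d+3\}$. Set $T[\{s\}]\gets J_{\{s\}}$, and leave $T[H]$ undefined for the other $H\in\mathcal{H}$.

Repeat the following $|\mathcal{H}|$ times. For all $H,H'\in\mathcal{H}$ with $T[H]$ defined, and all $J\subseteq L$ with $|J\triangle T[H]|\le m+1$, test whether $(H',J)$ is admissible. Then replace each $T[H']$ by the best among its old value and the sets $J$ that passed the test for $H'$.

Return $T[\{t\}]$, or report that it is undefined.
\end{algorithm}

The correctness of the search rests on the following lemma.

\begin{lemma}\label{lem:walk}
Suppose that $J_{\{s\}}$ and $J_{\{t\}}$ exist. Then there are sets $\{s\}=H_0,H_1,\dots,H_q=\{t\}$ of size at most $6d+3$ such that every $J_{H_i}$ exists and $|J_{H_{i-1}}\triangle J_{H_i}|\le m+1$ for $i=1,\dots,q$.
\end{lemma}

The proof occupies the next three subsections, in which we assume that $J_{\{s\}}$ and $J_{\{t\}}$ exist. None of the objects constructed there has to be computed.

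\subsection{A Normal Form for the Hidden Matrix}

A \textbf{model} consists of a representation $Q$ of $\bD$, indexed by $X$, a matrix
\[
\Phi=Q+\sum_{\ell=\{u,v\}\in L}\gamma_\ell\tau_\ell\,\be_u\wedge\be_v\qquad(\gamma_\ell\in\KK\setminus\{0\}),
\]
and a nonzero vector $p$ with $\Phi p=0$ whose nonzero entries are monic multilinear polynomials. For $H\subseteq V$ and $V(J)\cap H=\emptyset$, the coefficient of $\prod_{\ell\in J}\tau_\ell$ in $\Pf(\Phi-H)$ is a nonzero multiple of $\Pf(Q-H-V(J))$. No other monomials occur. Therefore
\begin{equation}\label{eq:deg}
J_H\text{ exists if and only if }\Pf(\Phi-H)\ne0,\quad\text{and then }\deg\Pf(\Phi-H)=\chi_{J_H}.
\end{equation}
In particular, $|X|$ is odd and $\Phi$ has corank one. A model exists: take the Pfaffian vector as $p$, and scale rows and columns by constants to make its nonzero entries monic. In every model, $p$ is proportional to the Pfaffian vector, so $p_s,p_t\ne0$.

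The \textbf{graph} $G$ of a model has vertex set $X$. It has a \textbf{constant edge} $xy$ whenever $Q_{xy}\ne0$, and a \textbf{line edge} for each line. A constant edge and a line edge may be parallel. Put $c(e)=0$ for a constant edge, and $c(e)=\chi_{\{\ell\}}$ for the edge of a line $\ell$. Define
\[
\mu(x)=\deg p_x,\qquad \lev(e)=\mu(x)+\mu(y)+c(e)\quad(e=xy).
\]
We call $\lev(e)$ the \textbf{level} of $e$. All levels belong to the finite set $\{0,1,2,3\}^L\cup\{-\infty\}$.

We modify models by a single operation. To \textbf{split off} $a\wedge b$, where $a,b\in\KK^X$, add two hidden vertices $h,h'$, and replace $Q$ and $p$ by
\[
\begin{pmatrix}Q-a\wedge b&a&b\\-a^\top&0&-1\\-b^\top&1&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}p\\ b^\top p\\ -a^\top p\end{pmatrix}.
\]
The Schur complement of the last $2\times2$ block is $Q$, so the new matrix still represents $\bD$. Direct multiplication shows that the new vector lies in the kernel of the new $\Phi$. After scaling $h$ and $h'$, we have a model again. The degrees of the old vertices are unchanged. The neighbors of $h$ are $h'$ and the support of $a$, and the neighbors of $h'$ are $h$ and the support of $b$.

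Let $\cL$ be a laminar family on $X$ that contains all singletons. Its other members are \textbf{blossoms}, and its maximal members are \textbf{nodes}. The \textbf{children} of a blossom are the maximal members properly contained in it. A \textbf{port} of a node is a vertex of that node incident with a constant edge leaving the node.

\begin{definition}
A model together with such a family $\cL$ is a \textbf{state} if there are vectors $\theta(S)\in\ZZ^L$, one for each blossom $S$, such that the following hold.
\begin{enumerate}
\item[(S1)] Each blossom $S$ contains a visible vertex, and $p_x\ne0$ for all $x\in S$. Edges between different children of $S$ have level at most $\theta(S)$. When the children are contracted, those of level $\theta(S)$ form a single odd cycle through all the children. We call them \textbf{cycle edges}.
\item[(S2)] We have $\theta(S)>\theta(S')$ whenever $S\subsetneq S'$. Moreover, every $\theta(S)$ exceeds the level of every edge between different nodes.
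\item[(S3)] The ports of each node have pairwise distinct values of $\mu$.
\end{enumerate}
\end{definition}

In every state,
\begin{equation}\label{eq:support}
\text{if $x,y$ lie in a blossom $S$, then $\mu(x)-\mu(y)\in\{0,\pm1\}^L$ is supported on the lines inside $S$.}
\end{equation}
To see this, ignore the coordinates of these lines. By induction, $\mu$ is then constant on each child. The constants of any two consecutive children add up to $\theta(S)$. As the cycle is odd, all these constants agree.

\begin{lemma}\label{lem:normal}
There is a state in which every edge between different nodes has level $-\infty$.
\end{lemma}

\begin{proof}
Any model with the family of singletons is a state. Choose a state that minimizes the largest level $\theta$ of an edge between different nodes, where $\theta=-\infty$ if there is no such edge. Suppose that $\theta\ne-\infty$. An edge of level $\theta$ between different nodes is a \textbf{top edge}. Subject to our choice of $\theta$, let the number of top edges be minimum. Let $\Gamma$ be the multigraph formed by the top edges after contracting the nodes.

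\begin{claim}\label{cl:reroute}
Let $x_1,\dots,x_r$ $(r\ge3)$ be distinct ports with $\mu(x_i)+\mu(x_{i+1})=\theta$, indices being taken modulo $r$, and let $\alpha\in\KK$. Then there is a state with the same blossoms in which the old part of $Q$ is decreased by $\alpha\sum_i\be_{x_i}\wedge\be_{x_{i+1}}$, and all edges at new vertices have level less than $\theta$.
\end{claim}

\begin{proof}
If $r$ is even, then the degrees alternate between two values. The sum $\sum_i\be_{x_i}\wedge\be_{x_{i+1}}$ decomposes into the corresponding sums for the quadrilaterals $(x_1,x_{2i},x_{2i+1},x_{2i+2})$, and a quadrilateral $(x,y,x',y')$ contributes $(\be_x-\be_{x'})\wedge(\be_y-\be_{y'})$. If $r$ is odd, then all the degrees agree. The sum decomposes into the triangles $(x_1,x_i,x_{i+1})$, and a triangle $(x,y,z)$ contributes $(\be_y-\be_x)\wedge(\be_z-\be_x)$.

Split off $\alpha$ times each of these terms, making the new vertices singleton nodes. In both $a^\top p$ and $b^\top p$ the leading terms cancel, so all edges at new vertices have level less than $\theta$. The old entries that change are between ports whose degrees add up to $\theta$. By (S2), this is less than every $\theta(S)$, so (S1)--(S3) are preserved.
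\end{proof}

By choosing $\alpha$ to cancel one edge, the minimality of the number of top edges gives
\begin{equation}\label{eq:nocycle}
\begin{gathered}
\text{the constant top edges contain no cycle of $G$,}\\
\text{and no path of $G$ of odd length with both ends in the same node.}
\end{gathered}
\end{equation}
In the second case, we close the path by the pair of its ends, which does not create a top edge.

\begin{claim}\label{cl:cycle}
The edges of $\Gamma$ form a single odd cycle. Moreover, no three constant top edges form a path of $G$.
\end{claim}

\begin{proof}
Since $\Phi$ is alternating and $\Phi p=0$, every union $U$ of nodes satisfies
\begin{equation}\label{eq:flow}
\sum_{x\in U,\ y\notin U}p_x\Phi_{xy}p_y=0.
\end{equation}
Only top edges contribute to the coefficient of degree $\theta$. Hence no cut of $\Gamma$ consists of exactly one edge, and every edge of $\Gamma$ lies on a cycle.

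Consider a cycle of $\Gamma$ with nodes $N_1,\dots,N_r$ and edges $e_i=x_i'x_{i+1}$, where $x_i,x_i'\in N_i$ and $r\ge2$. Put $\delta_i=\mu(x_i')-\mu(x_i)$. Then
\begin{equation}\label{eq:around}
\mu(x_i)+\delta_i+c(e_i)+\mu(x_{i+1})=\theta\qquad(i=1,\dots,r).
\end{equation}
By \eqref{eq:support}, the $2r$ vectors $\delta_i$ and $c(e_i)$ have disjoint supports. Also, if $\delta_i=0$ and both edges at $N_i$ are constant, then $x_i=x_i'$ by (S3).

If $r$ is even, then the alternating sum of \eqref{eq:around} shows that all $2r$ vectors vanish. We obtain a cycle of constant top edges in $G$, contrary to \eqref{eq:nocycle}. Thus all cycles of $\Gamma$ are odd. Summing \eqref{eq:around} now gives
\[
\theta\equiv\sum_i\bigl(\delta_i+c(e_i)\bigr)\pmod2 .
\]
So $\theta$ determines the line edges of the cycle, and also the nodes with $\delta_i\ne0$. By \eqref{eq:nocycle}, the cycle has a line edge or at least two such nodes. Any two cycles of $\Gamma$ therefore share two nodes. The union of two distinct such cycles would contain three internally disjoint paths with common ends, and hence an even cycle. This proves the first statement.

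Finally, suppose that $x_1x_2x_3x_4$ is a path of constant top edges. Applying \eqref{eq:flow} to the nodes of $x_2$ and $x_3$ gives $Q_{x_1x_2}=Q_{x_2x_3}=Q_{x_3x_4}$. Claim~\ref{cl:reroute} then removes these three top edges and creates at most one, a contradiction.
\end{proof}

We now turn this cycle into a blossom. A path $xyx'$ of two constant top edges is called a \textbf{fork}, and the node of $y$ is its \textbf{middle}. By Claim~\ref{cl:cycle} and \eqref{eq:nocycle}, forks are vertex-disjoint, and the nodes of their ends are not middles. Let $S_0$ be the union of the nodes of the cycle that are not middles. A hidden singleton on the cycle is necessarily a middle, so $S_0$ contains a visible vertex.

For each fork $xyx'$, with its ends named in either order, split off $a\wedge b$, where
\[
a=\be_{x'}-\be_x,\qquad b=\sum_{z\in X\setminus S_0}Q_{x'z}\,\be_z .
\]
The operations for different forks change different entries. For $z\in X\setminus S_0$, the entry $Q_{x'z}$ becomes zero and $Q_{xz}$ becomes $Q_{xz}+Q_{x'z}$. The latter vanishes for $z=y$, by \eqref{eq:flow} applied to the middle. Among the old constant edges from $x'$ to $X\setminus S_0$, only $x'y$ has level $\theta$. Hence the new vertices satisfy $\mu(h)=\mu(y)$ and $\mu(h')<\mu(x)$. It follows that $xh$ and $hx'$ have level $\theta$, and all other new edges have smaller level. Thus the top edges still form one odd cycle, with each middle replaced by the corresponding singleton $\{h\}$.

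Let $S$ consist of $S_0$ and these vertices $h$. Add $S$ and the new singletons to $\cL$, and put $\theta(S)=\theta$. Then (S1) and (S2) hold, and all edges between different nodes have level less than $\theta$. No old node outside $S$ has gained a port. To reach a contradiction, it remains to check (S3) for $S$.

Let $P$ consist of the old ports in $S_0$ and the vertices $h$. This set contains all ports of $S$ and all ends of constant edges of the new cycle. Within each child of $S$, its elements have distinct degrees. Suppose that $u,v\in P$ lie in different children and $\mu(u)=\mu(v)$. One of the two arcs of the cycle between these children has even length. Write its edges as $e_i=x_{i-1}'x_i$ $(i=1,\dots,2j)$, where $x_0'$ is in the child of $u$, $x_{2j}$ is in the child of $v$, and $x_i,x_i'$ are in a common child for $0<i<2j$. The alternating sum of their levels gives
\[
\bigl(\mu(x_0')-\mu(u)\bigr)+\bigl(\mu(v)-\mu(x_{2j})\bigr)+\sum_{0<i<2j}\pm\bigl(\mu(x_i')-\mu(x_i)\bigr)+\sum_{i=1}^{2j}\pm c(e_i)=0 .
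\]
The terms have disjoint supports, so each of them is zero. All the $e_i$ are therefore constant, and they form a path of $G$ from $u$ to $v$. By Claim~\ref{cl:cycle}, $\{u,v\}=\{x,x'\}$ for some fork. But $x'$ is not a port of $S$. Hence (S3) holds, and we have a state with a smaller value of $\theta$.
\end{proof}

\subsection{Optimality of Tight Matchings}

Fix a state as in Lemma~\ref{lem:normal}. The line edge $st$ has finite level, so $s$ and $t$ lie in the same node $R$. Let $S\in\cL$ with $S\subseteq R$. A matching of $G[S]$ is \textbf{tight} if it consists of cycle edges and at most one of its edges leaves any member of $\cL$.

\begin{lemma}\label{lem:unique}
For each $U\subseteq S$, at most one tight matching of $G[S]$ misses exactly the vertices of $U$. If $U=\{x\}$, then there is one, which we denote by $M(S,x)$.
\end{lemma}

\begin{proof}
Both statements are trivial for singletons, and we use induction. A child $C$ of $S$ is left by an edge of the matching exactly when $|C\setminus U|$ is odd. A matching in an odd cycle is determined by the vertices that it covers. So the edges between the children are determined, and induction applies inside each child. For existence, pair up the children not containing $x$ along the cycle. Each child then has exactly one vertex to be missed internally, and induction applies again.
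\end{proof}

\begin{lemma}\label{lem:tight}
There is a set $J^\circ$ of lines disjoint from $R$ with the following property. If a tight matching $M$ of $G[R]$ misses exactly a set $H\subseteq V\cap R$, then $J_H$ exists and consists of $J^\circ$ and the lines of $M$.
\end{lemma}

\begin{proof}
Put $Y=X\setminus R$ and write
$\Phi=\left(\begin{smallmatrix}\Phi_R&B\\-B^\top&\Phi_Y\end{smallmatrix}\right)$.
We first treat $\Phi_R$ by the usual blossom inequalities \cite{Edm}. Let $\eta(R)=\theta(R)$. For any other blossom $S\subseteq R$ with parent $S'$, let $\eta(S)=\theta(S)-\theta(S')>0$. By (S1), the level of an edge of $G[R]$ is at most the sum of $\eta(S)$ over the blossoms $S$ containing it, with equality exactly for cycle edges. Hence, for $U\subseteq R$, every perfect matching $M$ of $G[R]-U$ satisfies
\[
\sum_{e\in M}c(e)+\sum_{x\in R\setminus U}\mu(x)=\sum_{e\in M}\lev(e)\le\sum_{\text{blossoms }S\subseteq R}\left\lfloor\frac{|S\setminus U|}{2}\right\rfloor\eta(S),
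\]
with equality exactly when $M$ is tight. By Lemma~\ref{lem:unique}, a tight $M$ gives the unique term of largest degree in the expansion of the Pfaffian. Thus
\begin{equation}\label{eq:inner}
\deg\Pf(\Phi_R-U)=\sum_{e\in M}c(e)\qquad\text{if $M$ is tight and misses exactly $U$.}
\end{equation}

It remains to separate $R$ from $Y$. Let $Z=\{y\in Y:p_y=0\}$. By Lemma~\ref{lem:normal}, all nonzero columns of $B$ belong to $Z$, so $\Phi_Rp_R=0$. The Pfaffian vector $\pi$ of $\Phi_R$ is nonzero by \eqref{eq:inner}, and hence it is proportional to $p_R$. Let $\KK'$ be the field generated over $\KK$ by the indeterminates of the lines inside $Y$, and put
\[
W=\{\Phi_Yz: z\in(\KK')^Y,\ z\text{ vanishes on }Z\}.
\]
Since $B^\top p_R=\Phi_Yp_Y$, every linear form over $\KK'$ that vanishes on $W$ also vanishes on
\[
B^\top\pi=\sum_{\text{ports }x\text{ of }R}\pi_x\,(Q_{xy})_{y\in Y}+\sum_{\substack{\ell=\{x,y\}\in L\\x\in R,\ y\in Y}}\pm\gamma_\ell\tau_\ell\pi_x\,\be_y .
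\]
The entries of $\pi$ involve only the lines inside $R$. By this and (S3), the polynomials $\pi_x$ and $\tau_\ell\pi_x$ in these sums have distinct leading monomials. They involve no indeterminate of $\KK'$, so they are linearly independent over $\KK'$. Consequently, each of the vectors $(Q_{xy})_{y\in Y}$ and $\be_y$ in the sums belongs to $W$.

We conclude that $B^\top=\Phi_YA$ for a matrix $A$ whose rows in $Z$ vanish. In particular $BA=0$, and therefore
\[
\begin{pmatrix}I&A^\top\\0&I\end{pmatrix}\Phi\begin{pmatrix}I&0\\A&I\end{pmatrix}=\begin{pmatrix}\Phi_R&0\\0&\Phi_Y\end{pmatrix}.
\]
This transformation only adds multiples of rows and columns in $Y$ to those in $R$. Thus $\Pf(\Phi-H)=\pm\Pf(\Phi_R-H)\Pf\Phi_Y$ for every $H\subseteq R$. Taking $H=\{s\}$ shows that $\Pf\Phi_Y\ne0$. Define $J^\circ$ by $\chi_{J^\circ}=\deg\Pf\Phi_Y$, and apply \eqref{eq:deg} and \eqref{eq:inner}.
\end{proof}

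\subsection{Correctness of the Search}

We have to connect $M(R,s)$ to $M(R,t)$ through tight matchings that cover every hidden vertex and miss few visible ones.

For each $S\in\cL$ with $S\subseteq R$ and $S\cap V\ne\emptyset$, we fix a visible \textbf{root} $r(S)$. The root of a singleton is its element. For a blossom, we fix a child with the largest number of visible vertices, call it \textbf{heavy}, and take its root.

Given $x\in S$, attach to $x$ a formal edge $f$ leading out of $S$. A \textbf{configuration} is a matching, made of cycle edges inside $S$ and possibly $f$, that covers all hidden vertices of $S$ and leaves each member of $\cL$ inside $S$ (including $S$) at most once. Its \textbf{holes} are the uncovered vertices of $S$.

A \textbf{passage} for $(S,x)$ is a sequence of configurations from $M(S,x)+f$ to $M(S,r(S))$ in which $f$ is removed at one step, the \textbf{switch}, and never returns. The switch divides the passage into two \textbf{halves}. We read each half from its outer end toward the switch, so it starts with at most one hole. The passage has \textbf{order $d$} if the following hold.
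\begin{enumerate}
\item[(P1)] The switch changes at most $m/2$ line edges inside $S$, and every other step changes at most $m+1$.
\item[(P2)] Each half is a concatenation of possibly trivial stretches $\sigma_d,\sigma_{d-1},\dots,\sigma_0$, each starting where the previous one ends. Every configuration of $\sigma_j$ has at most $3(d+j+1)$ holes, and the last one has at most $3(d-j+1)$ holes.
\end{enumerate}
In particular, a passage of order $d$ never has more than $6d+3$ holes. The finer bounds in (P2) allow two passages to be run side by side.

\begin{lemma}\label{lem:passage}
For every integer $d\ge0$, if $1\le|S\cap V|\le2^dm$ and $x\in S$, then $(S,x)$ has a passage of order $d$.
\end{lemma}

\begin{proof}
If $|S\cap V|\le m$, then $S$ contains at most $m/2$ lines, and a passage consisting of the switch alone will do. Otherwise $d\ge1$, and we use induction on $d$.

Let $r=r(S)$, and let $S=S^0\supset S^1\supset\dots\supset\{r\}$ be the chain of heavy children. The singleton $\{r\}$ and the non-heavy children of the blossoms in this chain partition $S$. We call them \textbf{pieces}. Each piece has at most $2^{d-1}m$ visible vertices. A piece with no visible vertex is a hidden singleton, by (S1).

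Put $M_0=M(S,x)+f$ and $M_1=M(S,r)$. All members of $\cL$ have odd size. So each piece is left by exactly one edge of $M_0$, and each piece other than $\{r\}$ by exactly one edge of $M_1$. After contracting the pieces, $M_0\triangle M_1$ therefore contains an alternating path that starts with $f$ and ends at $r$. Let $C_1,\dots,C_q=\{r\}$ be the pieces on this path that contain visible vertices. They cut the path into \textbf{gaps} $g_0,\dots,g_{q-1}$, where $g_0$ runs from $f$ to $C_1$ and $g_i$ runs from $C_i$ to $C_{i+1}$. A gap containing a line edge consists of that edge alone, and $g_0$ contains no line edge inside $S$.

We will \textbf{flip} each gap once, exchanging its $M_0$-edges for its $M_1$-edges in a single step. This keeps its inner vertices covered. No edge of $M_1$ leaves a set $S^i$ of the chain, so these sets are always left at most once. It remains to take care of the pieces $C_i$.

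\smallskip\noindent\emph{The order of the flips.}
For $i<q$, one of $g_{i-1},g_i$ meets $C_i$ in an $M_0$-edge and the other in an $M_1$-edge. We require that the former be flipped first. Between these two flips, $C_i$ is \textbf{resting}: it carries $M(C_i,r(C_i))$ and has one hole. The piece $C_q$ is resting after $g_{q-1}$ is flipped.

Divide $g_0,\dots,g_{q-1}$ into maximal runs in which each gap has to be flipped before its predecessor in the list. Process the runs from left to right, and each run from right to left. This respects all the requirements. At any time, the flipped gaps form the union of an initial segment and an interval. Hence at most three pieces are resting between flips.

\smallskip\noindent\emph{Performing a flip.}
By induction, a piece at an end of the gap has a passage of order $d-1$, in which the end edge of the gap plays the role of the formal edge. We run this passage forward if that edge is being removed, and backward if it is being added. Our order guarantees that no other edge leaves the piece meanwhile. By Lemma~\ref{lem:unique}, the piece starts with the required matching.

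To flip $g_0$, run the passage of $C_1$, and flip the gap at its switch. This step is the switch of $S$.

To flip $g_i$ with $i\ge1$, first bring both $C_i$ and $C_{i+1}$ up to their switches. For $j=d-1,\dots,0$, run the stretch $\sigma_j$ of one piece and then the stretch $\sigma_j$ of the other. Next, perform both switches and flip the gap in one step. Finally, run the two remaining halves according to the reverse of the same interleaving. While one piece runs $\sigma_j$, it has at most $3(d+j)$ holes. The other is at the beginning or the end of its own $\sigma_j$, and has at most $3(d-j)$ holes. Including the other resting pieces, there are at most $6d+3$ holes.

\smallskip\noindent\emph{Verification.}
After all the flips, $f$ is absent and $r$ is the only hole. So the last configuration is $M(S,r)$, by Lemma~\ref{lem:unique}. The switch of $S$ involves one smaller switch and no further line edge. Every other step is a step of a single piece, or it involves two smaller switches and at most one further line edge. This proves (P1).

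For (P2), consider either half. Let $\sigma_d$ be the part that performs the flips of gaps other than $g_0$. It has at most $6d+3$ holes throughout, and at most $3$ at its end. For $j<d$, let $\sigma_j$ be the corresponding stretch of $C_1$ in the flip of $g_0$. The other resting pieces add at most $3$ to its bounds $3(d+j)$ and $3(d-j)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Take passages of order $d$ for $(R,s)$ and $(R,t)$. Follow the first one forward and the second one backward, and discard the formal edges. We obtain tight matchings of $G[R]$ leading from $M(R,s)$ to $M(R,t)$. Each misses only visible vertices, and at most $6d+4$ of them. Since $|R|$ is odd, it misses at most $6d+3$. Consecutive matchings differ in at most $m+1$ line edges, and Lemma~\ref{lem:tight} completes the proof.
\end{proof}

\begin{lemma}\label{lem:search}
Algorithm~\ref{alg:search} is correct and runs in $n^{O(d+m)}$ time.
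\end{lemma}

\begin{proof}
Every stored pair is admissible, so $T[\{t\}]$ stays undefined if $J_{\{t\}}$ does not exist. Otherwise, take the sequence in Lemma~\ref{lem:walk}. We may assume that it has no repetitions, so $q<|\mathcal{H}|$. By induction on $i$, we have $T[H_i]=J_{H_i}$ from the end of round $i$ onward. The time bound follows because $|\mathcal{H}|\le(2n+1)^{6d+3}$, and at most $(n+1)^{m+1}$ sets $J$ are tried for each pair $H,H'$ in a round.
\end{proof}

\subsection{The Parity Algorithm}\label{sec:full}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $k<4$, exhaustive search meets the bound. Otherwise, put
\[
d=\min\{\lfloor(k-4)/6\rfloor,\lceil\log n\rceil\},\qquad m=\lceil2n/2^d\rceil .
\]
Twist $\bD$ by the union of the given solution, and negate the weights of its lines. This preserves defects and gives an equivalent instance in which $\emptyset$ is a solution.

Write $L=\{\ell_1,\dots,\ell_n\}$, and let $I_i$ be the best solution contained in $\{\ell_1,\dots,\ell_i\}$. Thus $I_0=\emptyset$ and $I_n$ is optimal. To compute $I_i$ from $I_{i-1}$, let $\ell_i=\{s,t\}$, restrict $\bD$ to the first $i$ lines, and twist by $\{s\}$. In the resulting delta-matroid, $J_{\{s\}}=I_{i-1}$. Moreover, $J_{\{t\}}\cup\{\ell_i\}$ is the best solution within the first $i$ lines that contains $\ell_i$, whenever such a solution exists. We find it by Algorithm~\ref{alg:search}, and take the better of the two candidates as $I_i$.

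Each admissibility test queries a set $(H\cup V(J))\triangle\{s\}$, whose defect is at most $|H|+1\le6d+4\le k$. By Lemma~\ref{lem:search}, the total time is $n^{O(d+m)}=n^{O(\log n+n/2^{k/6})}$.
\end{proof}

\section{Hardness under Weaker Oracles}\label{sec:low}

As in the classical lower bounds \cite{JK,Lov81}, we hide one good solution among exponentially many candidates. Here, however, every instance has to be linear. Both proofs end with the following standard argument.

\begin{lemma}\label{lem:needle}
Consider instances indexed by the subsets $A$ of an $N$-element set, and let $\varepsilon\ge2^{-N}$. Suppose that the answer to each query is either independent of $A$, or is ``Yes'' for at most an $\varepsilon$-fraction of the sets $A$. Then finding $A$ with probability at least $1/2$ requires at least $1/(2\varepsilon)-1$ queries in the worst case.
\end{lemma}

\begin{proof}
Fix the random choices of an algorithm that makes at most $q$ queries. Run it, answering ``No'' to every query whose answer depends on $A$. For uniformly random $A$, the true run differs from this one with probability at most $q\varepsilon$. The output of this run equals $A$ with probability at most $\varepsilon$. Averaging over the random choices gives $(q+1)\varepsilon\ge1/2$.
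\end{proof}

\subsection{Oracles of Small Defect}

Given a graph $G$ and a set $V$ of its vertices, call $Y\subseteq V$ feasible if $G-Y$ has a perfect matching. If there is such a set, we obtain a linear delta-matroid (cf.\ \cite{Bou}). It is represented over $\mathbb{Q}$ by the Tutte matrix with sufficiently generic values.

Take a complete binary tree with $N$ leaves. For each tree node $\alpha$, we build a graph $G_\alpha$ of odd order with two terminals $g_\alpha$ and $h_\alpha$.
\begin{itemize}
\item If $\alpha$ is a leaf, take the complete graph on $u_\alpha,v_\alpha,h_\alpha,o_\alpha$, delete the edge $u_\alpha v_\alpha$, and add a vertex $g_\alpha$ adjacent only to $o_\alpha$. The pair $\ell_\alpha=\{u_\alpha,v_\alpha\}$ will be a line.
\item If $\alpha$ has children $\beta$ and $\gamma$, take the disjoint union of $G_\beta$ and $G_\gamma$, and add the edge $h_\beta h_\gamma$. Add vertices $h_\alpha$ and $o_\alpha$, both adjacent to $g_\beta$ and $g_\gamma$. Finally, add a vertex $g_\alpha$ adjacent only to $o_\alpha$.
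\end{itemize}
Let $Y$ be a subset of the union of the lines $\ell_\alpha$, and let $Y_\alpha$ be its part in $G_\alpha$. A tree node $\alpha$ is \textbf{even} or \textbf{odd} according to $|Y_\alpha|$. A leaf below $\alpha$ is \textbf{exposed from $\alpha$} if all nodes on the path from $\alpha$ to it, including both ends, are even.

\begin{lemma}\label{lem:gadget}
Let $\Pi\subseteq\{g_\alpha,h_\alpha\}$ be such that $|Y_\alpha|+|\Pi|$ is odd. Then $G_\alpha-Y_\alpha-\Pi$ has no perfect matching if and only if $\Pi=\{h_\alpha\}$ and the line of some leaf exposed from $\alpha$ is disjoint from $Y$.
\end{lemma}

\begin{proof}
If $g_\alpha\notin\Pi$, then $g_\alpha$ must be matched with $o_\alpha$. For a leaf, we are thus left with an even subset of $\{u_\alpha,v_\alpha,h_\alpha,o_\alpha\}$. The only such subset with no perfect matching is $\{u_\alpha,v_\alpha\}$, and it arises exactly in the stated case. For a node with children $\beta,\gamma$, we use induction.

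Suppose that $\alpha$ is odd, say with $\beta$ odd and $\gamma$ even. Then $\Pi=\emptyset$ or $\Pi=\{g_\alpha,h_\alpha\}$. Match $g_\gamma$ with $h_\alpha$ or $o_\alpha$, respectively. By induction, the matching extends to both children.

Suppose that $\alpha$ is even and $\Pi=\{g_\alpha\}$. Use the edges $h_\alpha g_\beta$ and $o_\alpha g_\gamma$, and also $h_\beta h_\gamma$ if both children are odd. Again the matching extends.

Finally, suppose that $\alpha$ is even and $\Pi=\{h_\alpha\}$. After matching $g_\alpha$ with $o_\alpha$, only the edge $h_\beta h_\gamma$ connects the children. If both children are odd, then they can be matched separately, and no leaf is exposed from $\alpha$. If both are even, then parity forces the edge $h_\beta h_\gamma$, and the statement follows from that for the two children.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N$ be the largest power of two less than $n$, so $N\ge n/2$. Let $\omega$ be the root of the tree. Take as lines the $N$ leaf lines and $\ell_0=\{g_\omega,h_\omega\}$. Consider the delta-matroid of $G_\omega$ on their union. For a set $A$ of leaf lines, twist it by $V(A)\cup\{g_\omega\}$ to obtain $\bD_A$. Pad the instance to $n$ lines by adding elements that lie in no feasible set; these can be ignored. Give $\ell_0$ weight $1$ and all other lines weight $0$.

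Twisting by $V(A)$ does not change which tree nodes are even. By Lemma~\ref{lem:gadget}, the feasible sets of $\bD_A$ are as follows. Sets of odd size are infeasible, and sets of even size that do not contain $\ell_0$ are feasible. A set $Y\supseteq\ell_0$ of even size is feasible if and only if it agrees with $V(A)$ on the line of every leaf exposed from $\omega$. In particular, $\emptyset$ is a solution, and $A\cup\{\ell_0\}$ is the unique optimal solution.

Consider a query of defect at most $k$ whose answer depends on $A$. Some leaf is then exposed from $\omega$. The subtrees hanging off its path to $\omega$ have $1,2,4,\dots,N/2$ leaves, and their roots are even. So each of them contains either no split line or at least two. Hence at most $\lfloor k/2\rfloor$ of them contain split lines, and all leaves of the others are exposed. Even if the largest subtrees are the ones with split lines, at least $N/2^{k/2}$ leaves are exposed.

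The answer is therefore ``Yes'' for at most a $2^{-N/2^{k/2}}$-fraction of the sets $A$. Lemma~\ref{lem:needle} and $N\ge n/2$ give the theorem.
\end{proof}

\subsection{The Matching Oracle}

In graphic matroid parity, the lines are pairs of edges of a graph, and a set of lines is a matching if its union is a forest.

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Take vertices $x_0,\dots,x_N$, $y_1,\dots,y_{N+1}$, and $z,z'$. Define $n=2N+1$ lines by
\[
a_i=\{x_{i-1}x_i,\ y_ix_0\},\qquad b_i=\{x_{i-1}x_i,\ y_iy_{i+1}\}\quad(i=1,\dots,N),\qquad \ell_0=\{x_Ny_1,\ zz'\},
\]
where $a_i$ and $b_i$ use parallel copies of $x_{i-1}x_i$. For even $n$, add a line consisting of two loops.

A set containing both $a_i$ and $b_i$ is not a matching. Let $J$ consist of at most one line from each of these pairs. Its union is a forest, because each $y_i$ has at most one edge leading to $x_0$ or to a later vertex $y_j$. Adding $\ell_0$ creates a cycle exactly when $x_N$ and $y_1$ are both connected to $x_0$. This happens exactly when $J$ meets all $N$ pairs and contains some $a_i$. Thus $\{\ell_0,b_1,\dots,b_N\}$ is the unique maximum matching.

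For $A\subseteq\{1,\dots,N\}$, interchange the names of $a_i$ and $b_i$ for every $i\in A$. A query depends on $A$ only if it consists of $\ell_0$ and exactly one line of each pair, and then its answer is ``Yes'' for exactly one $A$. By Lemma~\ref{lem:needle}, at least $2^{N-1}-1$ queries are needed.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

Given an initial solution, weighted parity in a hidden linear delta-matroid can be solved in quasi-polynomial time with queries of logarithmic defect (Theorem~\ref{thm:upper}), and a defect of smaller order is not enough (Theorem~\ref{thm:lower}). For linear $2$-polymatroids, nullities up to $O(\log n)$ give the same running time (Corollary~\ref{cor:main}), while the mere recognition of matchings does not (Theorem~\ref{thm:matching}). Our bounds place the threshold between $(2-o(1))\log n$ and $6\log n$. Besides its exact position, we leave the following questions open.

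\begin{question}
Can the weighted parity problem for linear delta-matroids be solved in polynomial time, given one solution and the $O(\log n)$-defect oracle?
\end{question}

\begin{question}
Can a maximum-weight matching of a linear $2$-polymatroid be found in quasi-polynomial time from a nullity oracle truncated at a constant?
\end{question}

\end{document}
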